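# Semantic Ambiguity and the Cost of Learning Lambek Grammars from Typed Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the cost of learning a Lambek Grammar from Typed Examples is governed by the number of readings of the examples. With one known reading per example, all compatible grammars are described in linear time. With two readings, deciding whether a compatible grammar exists is NP-complete. The Typed Language of a grammar of size $n$ can nevertheless be identified in the limit with $O(n^r)$ errors on the examples having $r$ readings, in polynomial time for fixed $r$ and types of bounded length. The exponent $r$ is optimal for learners which never over-generalise.

*Key words:* Lambek Grammars, Typed Examples, identification in the limit, semantic ambiguity, planarity

## 1 Introduction

The learnability of categorial grammars in Gold's model [9] depends on what accompanies the sentences. Kanazawa [11] showed that $k$-valued AB-grammars are learnable from strings, although finding a compatible grammar is NP-hard for most of his classes (see [3]). Rigid Lambek Grammars are not learnable from strings [8]. They become learnable when a syntactic proof structure is supplied [2].

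Dudau Sofronie and Tellier [7] supply only the semantic type of each word. They prove learnability for the grammars in which a word and a type determine a category. Their algorithm puts a variable in place of each missing slash and collects the substitutions produced by all possible proofs, which takes exponential time. Delpeuch [6] later proved NP-completeness for analogous problems on pivotal and compact closed types, and left the complexity for categorial grammars open.

A Typed Example hides two things: the directions of the slashes, and the *reading*, that is, the way the meanings of the words are combined. We ask how much of the difficulty comes from each, and obtain three answers.

- **One reading.** The directions alone are easy. A reading imposes only equations $x=\pm x'$ on them, and we determine exactly which ones. All compatible grammars are described in linear time, and a grammar of size $n$ is learned with at most $2n$ errors (Theorems 1 and 2).
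- **Two readings.** The existence of a compatible grammar is NP-complete, even for sentences of at most four words (Theorem 4).
- **$r$ readings.** A single learner identifies every Typed Language of the class without over-generalising. It makes $O(n^r)$ errors on the examples having $r$ readings, and treats them in polynomial time if types have bounded length (Theorem 3). The exponent is optimal for such learners (Theorem 5).

Several tools are borrowed. The planarity of Lambek proofs is due to Roorda [17], and Zeilberger [21] studies linear $\lambda$-terms as trivalent maps. Descriptions of plane embeddings by flips and by same-side or opposite-side constraints go back to [20] and [5]; see [1] for constraints shared between embeddings. Theorems 3 and 4 follow the pattern known for disjunctions of boundedly many conjunctions [16], and the use of Noetherian rings for convergence is found in [18].

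After the definitions, Section 3 describes the grammars compatible with a reading. Section 4 gives the learning strategies and Section 5 the lower bounds.

## 2 Preliminaries

### 2.1 Lambek Grammars and Semantic Types

We use the notation of [7]. Categories are built from basic categories, one of which is $S$, by forming $/(A,B)$ and $\backslash(A,B)$, with argument $A$ and result $B$. The Lambek calculus has the axioms $A\vdash A$ and the following rules, where $\Gamma$ is not empty:

$$\frac{\Gamma,A\vdash B}{\Gamma\vdash /(A,B)}\qquad \frac{A,\Gamma\vdash B}{\Gamma\vdash \backslash(A,B)}\qquad \frac{\Gamma\vdash A\quad \Delta,B,\Pi\vdash C}{\Delta,/(A,B),\Gamma,\Pi\vdash C}\qquad \frac{\Gamma\vdash A\quad \Delta,B,\Pi\vdash C}{\Delta,\Gamma,\backslash(A,B),\Pi\vdash C}$$

A Lambek Grammar $G$ is a finite relation between words and categories.

Types are built from basic types, one of which is $t$, by forming $(\alpha,\beta)$. The length of a type or category is its number of leaves. A *typing function* $h$ maps categories to types, with $h(S)=t$ and $h(/(A,B))=h(\backslash(A,B))=(h(A),h(B))$. A basic type is required to be the image of at most one basic category, and we give both the same name. A basic category may also have a complex type, as in $h(CN)=(e,t)$.

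**Definition 1 (Typed Grammars).** A *typed grammar* is a pair $\langle G,h\rangle$ in which distinct categories of the same word have distinct types. Its *entries* are the pairs $\langle a,h(A)\rangle$ with $\langle a,A\rangle\in G$. Its *size* $n$ is the total length of the types of its entries.

A *typed string* is a sequence $w=\langle a_1,\tau_1\rangle\dots\langle a_m,\tau_m\rangle$. It belongs to the Typed Language $TL_h(G)$, and is called a Typed Example, if it consists of entries whose categories satisfy $A_1,\dots,A_m\vdash S$.

Typed grammars form the union over all $h$ of the classes $\mathcal{LG}_{h-type}$ of [7]. Our learners are not given $h$.

### 2.2 Readings

The *undirected calculus* has non-empty multisets of types as antecedents, the axioms $\tau\vdash\tau$, and the rules

$$\frac{\Gamma,\alpha\vdash\beta}{\Gamma\vdash(\alpha,\beta)}\qquad\qquad \frac{\Gamma\vdash\alpha\quad\Delta,\beta\vdash\gamma}{\Delta,\Gamma,(\alpha,\beta)\vdash\gamma}$$

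Each axiom of a proof links the corresponding leaves of its two sides. The resulting matching of the leaves of the conclusion is the *linking* of the proof. The linking of a Lambek proof is that of its image under $h$. In both calculi, axioms can be expanded into basic ones without changing the linking. We will use the following property.

**(C)** The graph whose vertices are the types of a proved sequent, and whose edges are the links, is connected.

Indeed, a right rule merges two vertices of a connected graph, and a left rule glues two connected graphs at a vertex.

The *tree* of $w$ has a root $o$, whose ordered subtrees are $\tau_1,\dots,\tau_m,t$. Its *inner nodes* are the occurrences of complex types; $o$ is not one of them. The $\tau_i$ are negative and the final $t$ is positive. A result has the polarity of its parent, and an argument has the opposite one. So each inner node has one child of each polarity.

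**Definition 2 (Orientations and Readings).** An *orientation* $x$ of $w$ gives each inner node $u$ a value $x_u=1$, meaning $/$, or $x_u=-1$, meaning $\backslash$. We put $x_o=1$.

Let $\rho$ be the linking of an undirected proof of $\tau_1,\dots,\tau_m\vdash t$. An orientation is *valid* for $\rho$ if the oriented sequent has a Lambek proof with linking $\rho$. We call $\rho$ a *reading* of $w$ if it has a valid orientation. The *ambiguity* of $w$ is its number of readings.

Ambiguity depends only on the sequence of types. Under the usual correspondence [19], linkings are the long normal linear $\lambda$-terms without closed subterms whose free variables are the word occurrences. Validity is then typability in the natural deduction form of the Lambek calculus. We use these terms in examples and in Section 5.

A typed grammar *accepts* $(w,\rho)$ if it has the entries of $w$ and $A_1,\dots,A_m\vdash S$ has a proof with linking $\rho$. We then call $(w,\rho)$ an *Interpreted Example*. In this case $\rho$ is a reading, as is seen by substituting for each basic category its type, oriented with $/$ everywhere. Hence $w\in TL_h(G)$ exactly when one of its readings is accepted.

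### 2.3 Learning Criteria

A learner reads an enumeration of the examples of a target grammar. After each one it outputs a hypothesis, which is a finite description of a decidable language. It *identifies* the target language if the hypothesis is eventually constant and describes that language.

Following Pitt [15], we count an *error* whenever the current hypothesis rejects the next example. A learner is *safe* if, for every target, its hypotheses accept only members of the target language.

## 3 The Grammars Compatible with a Reading

### 3.1 Principal Orientation Theorem

**Definition 3 (Net).** The *net* of $(w,\rho)$ is the tree of $w$ with the links added as edges. Among $o$ and the inner nodes, we write $u\sim v$ if $u=v$ or if the net contains three edge-disjoint paths from $u$ to $v$. By Menger's theorem this is an equivalence relation.

**Theorem 1.** *Let $\xi$ be a valid orientation for $\rho$. An orientation $x$ is valid for $\rho$ if and only if*

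$$x_ux_v=\xi_u\xi_v\quad\text{whenever } u\sim v .$$

*Given a linking, one can decide in linear time whether it is a reading, and if so compute such a $\xi$ and the classes of $\sim$.*

So the slashes in the class of $o$ are determined, and every other class can be reversed as a whole, independently of the others.

An orientation orders the leaves of the tree: at an inner node $u$, the negative child comes first if $x_u=1$ and last if $x_u=-1$. Two links *cross* if their ends alternate in this order.

**Lemma 1 (after Roorda [17]).** *An orientation is valid for a linking if and only if no two links cross.*

**Lemma 2.** *For two given links, the condition that they do not cross is an equation $x_ux_v=\pm1$, where each of $u,v$ is $o$ or an inner node.*

**Proof (of Lemma 1).** We argue for sequents with any succedent. Place the leaves on a circle, those of the antecedent first, and draw the links as chords. Take all axioms basic.

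In a Lambek proof, a right rule preserves the cyclic order of the leaves. A left rule cuts open the circle of its first premise and inserts it as an interval into the circle of the second. So no crossing ever arises.

Conversely, suppose there is no crossing, and use induction on an undirected proof with the given linking. Axioms are immediate. For a right rule, put the argument at the end of the antecedent indicated by its slash. The cyclic order is unchanged, so the induction hypothesis applies.

For a left rule, with oriented premises $\Gamma\vdash A$ and $\Delta,B\vdash C$, colour red the arcs occupied by $A$ and by the members of $\Gamma$, together with their chords. Colour the other arcs and chords blue. By (C), the colours form two connected subsets of the disc, and these are disjoint. They therefore cannot alternate on the circle, so the red leaves form an interval.

This interval avoids $C$, and has $A$ at one end because $A$ is adjacent to $B$. In $/(A,B)$ the order is $B,A$, so $\Gamma$ immediately follows this category. In $\backslash(A,B)$ the order is $A,B$, so $\Gamma$ immediately precedes it. Neither premise has a crossing, and we conclude by induction and the corresponding Lambek rule. ∎

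**Proof (of Lemma 2).** For distinct leaves $a,c$, let $\varepsilon(a,c)$ be $1$ if $a$ precedes $c$ and $-1$ otherwise. If $u$ is their lowest common ancestor, then $\varepsilon(a,c)=\pm x_u$, with a sign independent of $x$.

The leaf $c$ lies between $a$ and $b$ exactly when $\varepsilon(a,c)\varepsilon(b,c)=-1$. So the links $\{a,b\}$ and $\{c,d\}$ do not cross exactly when

$$\varepsilon(a,c)\,\varepsilon(b,c)\,\varepsilon(a,d)\,\varepsilon(b,d)=1 .$$

Four leaves of a tree have at most three distinct pairwise lowest common ancestors. Two of the four variables in this product therefore coincide and cancel. ∎

**Proof (of the theorem).** An orientation fixes the cyclic order of the edges at each vertex of the net. Changing $x_u$ reverses the order at $u$, and the order at $o$ never changes. A neighbourhood of the tree is a disc, which the links leave in the order of the leaves. By Lemma 1, an orientation is thus valid exactly when its cyclic orders describe an embedding of the net in the sphere.

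*The condition is necessary.* Let $u\sim v$ with $u\ne v$, and take three edge-disjoint simple paths between them. A vertex other than $o$ has degree at most three, so it is interior to at most one path.

Suppose that $o$ is also interior to at most one path, as is the case when $o\in\{u,v\}$. The paths are then internally disjoint. In any embedding in the sphere they leave $u$ and $v$ in opposite cyclic orders. So $x_ux_v$ is the same for all valid $x$.

Suppose instead that two paths pass through $o$. A cut of at most two edges between $u$ and $o$ would leave $v$ on the side of $u$. Each of the two paths would then use two edges of the cut, which is impossible. Hence $u\sim o$, and also $v\sim o$. By the previous case, $x_u$ and $x_v$ are both constant.

*The condition is sufficient.* Let $u\not\sim v$, and take a minimal cut of at most two edges between them. In the embedding given by $\xi$, some simple closed curve crosses exactly these edges. Reflect the disc bounded by this curve which does not contain $o$, keeping the crossing points fixed. We obtain a valid orientation in which exactly one of $x_u,x_v$ has changed.

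Consequently, every equation supplied by Lemma 2 relates equivalent vertices. As $\xi$ satisfies it, it is one of the equations in the statement. Lemma 1 concludes.

*Computation.* If $m=1$, the only provable sequent is $t\vdash t$. Otherwise, replace $o$ by a cycle whose successive vertices are attached to $\tau_1,\dots,\tau_m,t$. This graph is planar if a valid orientation exists. Conversely, in any embedding of it, (C) forces the rest of the net to lie on one side of the cycle. Contracting the cycle, and taking the mirror image if necessary, gives a valid orientation. Planar embeddings [10, 12] and 3-edge-connected components [13] are computable in linear time. ∎

**Example 1.** Consider "John sings a song", variabilised as in [7]:

$$e\qquad x_0(e,x_1(e,t))\qquad x_2(x_3(e,t),x_4(x_5(e,t),t))\qquad x_6(e,t).$$

Put $V=\lambda z.\,sings\ John\ z$ and $V'=\lambda z.\,sings\ z\ John$. There are four readings.

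| Reading | Equal to $/$ | Equal to $\backslash$ | Free classes |
|---|---|---|---|
| $a\ V\ song$ | $x_4$ | $x_0,x_2$ | $x_1=x_3$, $x_5=x_6$ |
| $a\ song\ V$ | $x_2$ | $x_0,x_4$ | $x_1=x_5$, $x_3=x_6$ |
| $a\ V'\ song$ | $x_0,x_3,x_4$ | $x_1,x_2$ | $x_5=x_6$ |
| $a\ song\ V'$ | $x_0,x_2,x_5$ | $x_1,x_4$ | $x_3=x_6$ |

The first three lines are the substitutions $\sigma_1,\sigma_2,\sigma_5$ of [7, Table 1], whose other two columns are instances of $\sigma_1$. The last line, absent from that table, is the analysis given by the grammar of [7, Example 1].

**Example 2.** The sequence $x_0(x_1(x_2(e,t),t),t),\ e$ has one reading, which raises the type of its second word. Its equations are $x_0=1$ and $x_1=-x_2$. Substitutions cannot express that two free slashes are opposite. For $k$ such examples on distinct words, $2^k$ substitutions are needed where $2k$ equations suffice.

### 3.2 Basic Categories of Complex Type

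It remains to say which complex subtypes may stand for basic categories. This also reduces to linear equations.

A *position* is an inner node of the type of an entry. Distinct entries have distinct positions, and each inner node of the tree of $w$ is an occurrence of a position.

**Definition 4 (Vector of a Grammar).** Number the basic categories of a typed grammar by positive integers. Its *vector* has $x_o=1$ and two coordinates for each position $p$:

- $x_p=-1$ if the category of the entry has $\backslash$ at $p$, and $x_p=1$ otherwise;
- $y_p$ is the number of the basic category standing exactly at $p$, and $y_p=0$ if there is none.

**Definition 5 (Forms of a Reading).** Two nodes are *twins* if they have the same type and $\rho$ links their corresponding leaves. A node has at most one twin, and twins have opposite polarities.

Choose a valid $\xi$ and a representative $\bar u$ for the class of each $u$. The set $E(w,\rho)$ contains, for each inner node $u$, the linear forms

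- $x_u-\xi_u\xi_{\bar u}\,x_{\bar u}$;
- $y_u-y_v$ if $u$ has a twin $v$, and $y_u$ otherwise.

In the indices of the variables, every inner node is then replaced by its position.

Twins can be found from the leaves upwards, so $E(w,\rho)$ is computable in linear time.

**Lemma 3.** *A typed grammar having the entries of $w$ accepts $(w,\rho)$ if and only if all forms of $E(w,\rho)$ vanish at its vector.*

**Proof.** Suppose it accepts, and take a proof whose axioms are on basic categories. A node with $y_u\neq0$ is introduced by an axiom, so it has a twin carrying the same basic category. Hence the forms in $y$ vanish. Substituting for each basic category its type, oriented with $/$, shows that $x$ is valid. By Theorem 1 the forms in $x$ vanish.

Conversely, suppose the forms vanish. The nodes with $y_u\ne0$ are roots of disjoint subtrees, and they fall into pairs of twins carrying the same basic category. We claim that some undirected proof with linking $\rho$ introduces each such pair by one axiom.

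Start from basic axioms and work upwards from the leaves of each pair. It suffices to treat a positive node $u=(\alpha_u,\beta_u)$ and its twin $v=(\alpha_v,\beta_v)$ when $\alpha_u\vdash\alpha_v$ and $\beta_v\vdash\beta_u$ are already axioms.

Follow the branch from $\beta_v\vdash\beta_u$ to the conclusion. It meets the left rule creating $v$ and the right rule creating $u$. The first premise of this left rule has succedent $\alpha_v$, so its proof contains the axiom $\alpha_u\vdash\alpha_v$. Since $u$ is not created in that subproof, $\alpha_u$ is still in its antecedent. By (C) nothing else is, so this premise is the axiom itself. In particular, the left rule comes before the right rule.

Until the right rule, the succedent along the branch is $\beta_u$, so the branch passes only through second premises of left rules. On this part of the branch, replace $\beta_v$ by $v$, replace the succedent by $u$, erase $\alpha_u$, and delete the two rules. Every antecedent still contains $v$ or an ancestor of $v$. We get a proof with the same linking, in which $v\vdash u$ replaces the two axioms. This proves the claim.

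Now replace the nodes with $y_u\neq0$ by their basic categories, regarded as new basic types. By the claim, the resulting sequent has an undirected proof with the contracted linking. The orientation $x$ is valid for $\rho$ by Theorem 1, and contracting twins creates no crossing. Lemma 1 gives the required Lambek proof. ∎

## 4 Learning Strategies

In this section $\nu$ is the number of positions of the target. It thus has $n-\nu$ entries, and its vector has $2\nu+1$ coordinates.

### 4.1 Examples with One Reading

**Theorem 2.**

1. *Given finitely many typed strings, each with a reading, one can compute in linear time a linear system which characterises, among the typed grammars having their entries, those accepting them all. One can also find such a grammar, or report that there is none, in linear time.*
2. *Typed grammars are identifiable from Interpreted Examples by a learner which always outputs a typed grammar compatible with its data, runs in time polynomial in the data, and makes at most $2n$ errors.*

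**Proof.** (1) By Lemma 3, the union of the sets $E(w,\rho)$ is such a system. Its equations in $y$ are satisfied by $y=0$. Its other equations have the shape $x_p=\pm x_q$, so a graph traversal finds a solution in $\{1,-1\}$ with $x_o=1$ if there is one. With $y=0$, this is the vector of a grammar whose basic categories are the basic types.

(2) The learner stores the set $F$ of entries seen and a basis of the span of the forms seen. Suppose its hypothesis is compatible with the past data and rejects a new example. Then this example has a new entry, or a form outside the span. The span has dimension at most $2\nu$, since it vanishes at the non-zero vector of the target. So every choice of compatible grammars leads to at most $(n-\nu)+2\nu\le 2n$ errors.

To obtain convergence, we combine Kanazawa's selection by bounded comparison [11] with a delay [15]. Let $\mathcal V$ be the set of compatible typed grammars with entry set $F$. Up to renaming it is finite, and it is computable from $F$ and the basis.

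For $j=1,2,\dots$, compute the first member of $\mathcal V$ accepting fewest of the first $j$ pairs $(w,\rho)$ over $F$, in fixed enumerations. After the $i$-th example, run this computation for $i$ steps and output its last result. If there is none, output the grammar given by (1).

Eventually $F$ and the basis are constant. Every member of $\mathcal V$ then accepts all Interpreted Examples of the target, and the target restricted to $F$ belongs to $\mathcal V$. For large $j$, the minimisers are exactly the members accepting nothing else. The output converges to the first of them. ∎

The delay affects only the moment of convergence, on which no bound is claimed.

### 4.2 Examples with Any Number of Readings

We return to the data of [7], where the intended reading is not indicated.

**Theorem 3.** *There is a safe learner which identifies $TL_h(G)$ from Typed Examples for every typed grammar, and changes its hypothesis only after an error. For every $r\geq1$:*

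1. *it makes at most $\binom{2n+r}{r}$ errors on examples of ambiguity $r$;*
2. *for fixed $r$, it treats such an example in time polynomial in $n$ and the size of the example, provided that types have bounded length or that the list of readings is supplied.*

The learner needs no bound on $n$ or on ambiguity. The hypothesis on types is used only through the next lemma.

**Lemma 4.** *For fixed $\ell$, the readings of a typed string whose types have length at most $\ell$ can be listed with polynomial delay.*

**Proof (of the lemma).** We use a theorem of Pentus [14]. Every provable sequent whose categories have length at most $\ell$ follows, by the cut rule alone, from provable sequents over the same basic categories, with categories of length at most $\ell$ and at most $2\ell$ of them in the antecedent.

For fixed $\ell$, these sequents have bounded size, and their number is polynomial in the number of basic categories. Use them as context-free rules, and allow each word occurrence all orientations of its type. Context-free parsing then decides in polynomial time whether a typed string has a reading.

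To test whether a set of links extends to a reading, give the two ends of each link a basic type of their own and apply this procedure. Now list the readings by backtracking, trying every partner for the first unlinked leaf. Every successful test leads to a reading, so the delay is polynomial. ∎

If the readings of $w$ are $\rho_1,\dots,\rho_r$, put

$$P(w)=\{\,g_1g_2\cdots g_r \mid g_i\in E(w,\rho_i)\,\},$$

with $P(w)=\{1\}$ when $r=0$. These polynomials are homogeneous of degree $r$.

A hypothesis consists of a finite set $F$ of entries and an ideal $I$ of polynomials over $\mathbb Q$, given by homogeneous generators. It accepts $w$ if the entries of $w$ are in $F$ and $P(w)\subseteq I$.

> **Algorithm 1.** Inference from Typed Examples
>
> 1. Start with $F=\emptyset$ and $I=(0)$.
> 2. On receiving $w$, add its entries to $F$, list its readings and compute $P(w)$.
> 3. For each $g\in P(w)$ in turn, add $g$ to the generators of $I$ if $g\notin I$.
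> 4. Output $(F,I)$ and return to step 2.

**Proof (of the theorem).** All members of $P(w)$ vanish at a point exactly when, for some $i$, all members of $E(w,\rho_i)$ vanish there. By Lemma 3, a string of entries of the target therefore belongs to $TL_h(G)$ exactly when $P(w)$ vanishes at the vector of the target. So $I$ always vanishes at this vector, and the learner is safe.

The hypothesis changes only after an error, and then $F$ or $I$ grows strictly. The set $F$ is bounded, and the polynomials have at most $2\nu+1$ variables. By Hilbert's basis theorem the hypothesis stabilises. It then accepts every Typed Example, so by safety its language is $TL_h(G)$.

An error on an example of ambiguity $r$ either enlarges $F$ or raises the dimension of the homogeneous part of degree $r$ of $I$. Such errors number at most

$$(n-\nu)+\binom{2\nu+r}{r}\le\binom{2n+r}{r}.$$

Finally, the part of degree $r$ of $I$ is spanned by monomial multiples of the generators of degree at most $r$. Each new generator of degree $k$ raises the dimension in degree $k$, so there are at most $\binom{2n+k}{k}$ of them. For fixed $r$, the set $P(w)$ has polynomial size. Each membership test is then a linear system of polynomial size with bounded integer coefficients. Lemma 4 accounts for listing the readings. ∎

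## 5 Limits of the Strategies

### 5.1 Finding a Grammar

Algorithm 1 outputs a recogniser rather than a Lambek Grammar. Unless P = NP, no polynomial algorithm can always output a compatible grammar instead.

**Theorem 4.** *It is NP-complete to decide whether a finite set of typed strings is contained in the Typed Language of some typed grammar. This holds for strings of at most four words and ambiguity at most two, over the types $e$, $X=(e,t)$, $(X,t)$ and $(X,X)$.*

**Proof.** If a compatible grammar exists, there is one with $y=0$. Guessing its slashes and one proof per string places the problem in NP.

We reduce from 3-SAT through an intermediate problem. Symbols take values in $\{0,1\}$, and two of them are the constants $0$ and $1$. A constraint $(p;q,q')$ requires $p=q$ or $p=q'$. The constraints $(0;a,\bar a)$ and $(1;a,\bar a)$ make two literals opposite. A clause $a\vee b\vee c$ becomes $(g;a,b)$ and $(1;g,c)$, with a new symbol $g$. So the satisfiability of such constraints is NP-hard.

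Take a name $\mathsf j$ of type $e$. For each symbol $p$, take a noun $\mathsf n_p$ of type $X$ and a word $\mathsf d_p$ of type $(X,t)$. The sample contains

$$\mathsf j\,\mathsf n_0,\qquad \mathsf n_1\,\mathsf j,\qquad \mathsf d_p\,\mathsf n_p\ \text{ for every }p .$$

For each constraint $(p;q,q')$, take two new modifiers $\mathsf l,\mathsf r$ of type $(X,X)$ and add

$$\mathsf d_{q'}\,\mathsf l\,\mathsf n_q,\qquad \mathsf d_q\,\mathsf n_{q'}\,\mathsf r,\qquad \mathsf d_p\,\mathsf l\,\mathsf n_p\,\mathsf r .$$

In a long normal term for a string containing some $\mathsf d$, this word is the head, since no term of type $e$ is available at first. Each subsequent head must use the only unused variable of type $e$, and the noun comes last. The term is thus determined by the order of the modifiers. Up to $\eta$-conversion, the four-word string has the terms $\mathsf d_p(\mathsf r(\mathsf l\,\mathsf n_p))$ and $\mathsf d_p(\mathsf l(\mathsf r\,\mathsf n_p))$. Every other string has one term.

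In these readings, each occurrence of $X$ which is supplied as an argument is the twin of the occurrence which expects it. Twins of type $X$ have the same slash, for otherwise their two links cross.

Given a compatible grammar with $y=0$, let $[p]$ be the slash of $\mathsf n_p$. The first strings force $[0]=\backslash$ and $[1]=/$, and make $\mathsf d_p$ expect the slash $[p]$. The three-word strings force $\mathsf l$ to turn $[q]$ into $[q']$, and $\mathsf r$ to turn $[q']$ into $[q]$. The two readings of the four-word string then require $[p]=[q]$ and $[p]=[q']$ respectively. So all constraints are satisfied.

Conversely, given a solution, let $X_p$ be $\backslash(e,t)$ if $p=0$ and $/(e,t)$ if $p=1$. Assign

$$\mathsf j:e,\qquad \mathsf n_p:X_p,\qquad \mathsf d_p:/(X_p,t),\qquad \mathsf l:/(X_q,X_{q'}),\qquad \mathsf r:\backslash(X_{q'},X_q).$$

Every string of the sample is derived by applications alone. ∎

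Since only applications are needed, the same reduction proves the theorem for AB-grammars.

### 5.2 The Number of Errors

The first part of the next theorem is unconditional. The second uses the following assumption on local pseudorandom generators [4, Assumption 2.1], in the manner of that paper.

**(PRG)** For every $d>1$, there are $k$ and $Q:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $N^d$ independent uniform $k$-tuples $J_i$ of distinct indices in $\{1,\dots,N\}$, and a uniform $z\in\{0,1\}^N$. Given the tuples, no probabilistic polynomial algorithm distinguishes the bits $Q(z_{J_i})$ from uniform bits with advantage above $1/3$.

A *predictor* receives arbitrary typed strings, guesses whether each belongs to the target language, and is then told the answer.

**Theorem 5.**

1. *For $N\ge r\geq 1$, there is a typed grammar of size $4N+7$ on which every safe learner can be forced to make $\binom Nr$ errors on examples of ambiguity $r$.*
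2. *Under (PRG), for every integer $d\geq1$ there is an $r$ such that no polynomial-time predictor is guaranteed to make only $O(n^d)$ wrong guesses on strings of ambiguity at most $r$.*

*Both parts use one fixed set of five types.*

Take basic types $e,s,t$ and the assignments

$$\mathsf c:/(s,/(t,t)),\qquad \mathsf f:t,\qquad \mathsf b:s,\qquad \mathsf m:\backslash(e,e).$$

All other words have the type $(((s,e),e),s)$. Such a word is *open* if its category is $/(\backslash(/(s,e),e),s)$, and *closed* if it is $/(/(\backslash(s,e),e),s)$. A *block* is a string $\mathsf c\,\mathsf v_1\cdots\mathsf v_k\,\mathsf b\,\mathsf m$ in which each $\mathsf v_i$ is open or closed.

**Lemma 5.** *A sequence of blocks followed by $\mathsf f$ is a Typed Example if and only if every block contains an open word. The string $\mathsf c\,\mathsf v_1\cdots\mathsf v_k\,\mathsf b\,\mathsf m\,\mathsf f$ has ambiguity exactly $k$.*

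**Proof (of the lemma).** Consider long normal terms whose free variables are all words. Such a term of type $t$ is $\mathsf f$ or $\mathsf c\,M\,T$, with $M$ of type $s$ and $T$ of type $t$. Such a term of type $s$ is $\mathsf b$ or

$$\mathsf v\,(\lambda z.\ \mathsf m(\cdots\mathsf m(z\,M')\cdots)),$$

with zero or more occurrences of $\mathsf m$. By linearity $M'$ is again such a term, so it covers a contiguous part of the string in any Lambek proof.

Terms of type $s$ contain neither $\mathsf c$ nor $\mathsf f$. In our grammars $\mathsf c$ precedes its arguments, so the first argument of each $\mathsf c$ covers the rest of its block. With a single block, this holds for every orientation.

Within a block, the subterms of type $s$ cover nested intervals containing $\mathsf b$. The $\mathsf v_i$ are therefore nested in their written order. The only choice left is the index $j$ at whose level $\mathsf m$ is applied.

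At every other level the argument is $\lambda z.\,z\,M'$, which has both categories $\backslash(/(s,e),e)$ and $/(\backslash(s,e),e)$. At level $j$, an open word requires

$$/(s,e),\ s,\ \backslash(e,e)\vdash e,$$

which is provable. A closed word requires

$$s,\ \backslash(e,e),\ \backslash(s,e)\vdash e,$$

which is not. This proves the first assertion. It also shows that one block has at most $k$ readings, all of which are realised when every $\mathsf v_i$ is open. ∎

**Proof (of the theorem).** (1) Let the target have $N$ open words $\mathsf v_1,\dots,\mathsf v_N$ besides $\mathsf c,\mathsf f,\mathsf b,\mathsf m$. For each $r$-element set $J$ of indices, let $w_J$ be the block on these words, followed by $\mathsf f$. Present each $w_J$ once. By Lemma 5, these are Typed Examples of ambiguity $r$.

The grammar in which exactly the words indexed by $J$ are closed accepts every $w_{J'}$ with $J'\ne J$, and rejects $w_J$. It is a possible target until $w_J$ is presented. A safe learner must therefore err on every $w_J$.

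(2) Take $Q$ from (PRG) for the exponent $d+1$, and write it as a conjunction of clauses. Introduce one word for each of the $2N$ literals on $z_1,\dots,z_N$. In the grammar $G_z$, of size $8N+7$, a word is open if its literal is true and closed otherwise.

For a tuple $J$, form a string with one block for each clause of $Q(z_J)$, followed by $\mathsf f$. By Lemma 5, it is a Typed Example of $G_z$ exactly when $Q(z_J)=1$. Its sequence of types depends only on $Q$, and hence so does its ambiguity $r$.

Suppose a polynomial-time predictor makes $O(n^d)$ wrong guesses on such strings. Run it on the $N^{d+1}$ strings, with the challenge bits as answers. Declare the bits pseudorandom if it respects its time bound and is wrong on less than a quarter of them.

For the bits $Q(z_{J_i})$, this always happens once $N$ is large. For uniform bits, each guess is wrong with probability $1/2$ given the past, so it happens with probability tending to $0$. This contradicts (PRG). ∎

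## 6 Conclusion

Once the reading of a Typed Example is known, the directions of the slashes and the choice of basic categories reduce to linear equations in at most two variables. The hardness of learning from Typed Examples comes from the choice between readings. Two readings suffice to make the search for a grammar intractable. The language itself remains learnable, and for each fixed $r$ the optimal number of errors of a safe learner on examples with $r$ readings is $\Theta(n^r)$.

These results rely on a word and a type determining one category. The extension suggested in [7], which allows several categories per word and type, adds a choice at each word occurrence and is not covered here.
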